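# Parallel Query Scheduling and Cost Estimation with Rooted Operators

Claude

*Autonomous unpublished manuscript*

## Abstract

A parallel query optimizer must estimate the response time of a plan without scheduling it. Garofalakis and Ioannidis proposed three bulk parameters for this purpose: critical path, work, and memory volume. Their analysis concerns operators that may be placed anywhere. We determine how much accuracy is lost when some operators are *rooted* at the sites that store their data.

We assume that the number of resources per site and the clone granularity are fixed, that rooted operators reserve no memory, that results pass between pipelines on disk, and that each pipeline needs at most a small constant fraction of the total memory. On $P$ sites, the worst-case ratio of the optimal response time to the largest bulk parameter is then
$$\Theta\!\left(\frac{\log P}{\log(2+(\log P)/\sigma)}\right),$$
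where $\sigma$ bounds the Strahler number of the task trees. This is $\Theta(\log P/\log\log P)$ for workloads of chains and $\Theta(\log P)$ for bushy plans. A randomized polynomial-time scheduler attains the upper bound, which does not depend on the number of tasks. For chains, no polynomial-time cost model is more accurate by more than a constant factor, unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{O(\log\log n)})$.

## 1 Introduction

An optimizer for a shared-nothing database system examines too many plans to schedule each of them. It needs a few easily computed numbers that predict how long a plan would take if it were scheduled well. Ganguly et al. [GGS96] suggested the critical path and the average work per site. Garofalakis and Ioannidis [GI14] added the average memory volume and argued that these three parameters suffice. In support, they showed that the largest of the three is within a factor independent of $P$ of the optimal response time of independent pipelines.

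That guarantee concerns *floating* operators, whose sites are chosen by the scheduler. Every plan also contains *rooted* operators, since a base relation must be scanned where it is stored. These may appear harmless, because the optimizer can charge their work to the correct sites. However, a pipeline advances in lock step, so contention at one of its sites slows it down at all of them.

**Example 1.1.** Take $m$ queries, each a chain of $m$ unit-time pipelines. For every way of choosing one pipeline from each query, let one site store a fragment of the relation scanned by each chosen pipeline. Every fragment takes unit time to scan. The critical path is $m$, and every site has exactly $m$ units of work. Yet any pipelines that run together share a site, so their rates sum to at most 1. The response time is $m^2$. ∎

We ask how large this error can be, how it depends on the shape of the plans, and whether another cost model could avoid it.

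**Our Contributions.** Let $LB$ be the largest bulk parameter, with rooted work charged where it occurs. Let $\mathrm{OPT}$ be the optimal response time. Under the assumptions of Section 2.3, with the number of resources per site and the clone granularity fixed, we prove the following bounds.

| Workload | Worst-case $\mathrm{OPT}/LB$ |
|---|---|
| Arbitrary trees, no rooted operators | $\Theta(1)$ |
| Chains | $\Theta(\log P/\log\log P)$ |
| Trees of Strahler number at most $\sigma$ | $\Theta(\log P/\log(2+(\log P)/\sigma))$ |
| Arbitrary trees | $\Theta(\log P)$ |

Our schedules respect memory capacities, blocking constraints, and disk-materialization dependencies. Under our assumptions, the first row therefore supplies a guarantee of the kind left open in [GI14]. The lower bound in the last row needs only one query, whose task tree is a complete binary tree.

We also show that, unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{O(\log\log n)})$, no polynomial-time algorithm estimates $\mathrm{OPT}$ within $o(\log P/\log\log P)$, even for chains. For bushy plans, a factor of $\log\log P$ separates this hardness result from our upper bound, and we do not close that gap. Finally, the results transfer to the makespan of coflows with tree dependencies. There they remove a polynomial dependence on the number of coflows from the best ratio known to us [SG20].

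**Roadmap.** Section 2 formulates the problem. Section 3 develops the scheduler, and Section 4 gives the lower bounds. Section 5 draws consequences for query optimization and for coflows. Section 6 discusses related work, and Section 7 concludes. The proofs are in Appendix A.

## 2 Problem Formulation

### 2.1 System and Query Plan Model

**System Architecture.** We use the resource model of [GI14]. There are $P$ identical sites. Each has $d\ge1$ time-shared (TS) resources, such as CPUs and disks, and $s\ge1$ space-shared (SS) resources, such as memory. All capacities are 1. A *device* is one TS resource at one site, so there are $D=dP$ devices. We write $l(\cdot)$ for the largest component of a vector, and $\log$ for the base-2 logarithm.

**Workloads.** A *workload* is a forest of *tasks*, that is, operator pipelines. A task may start only after its children have finished. Each task consists of operator *clones*. A clone $c$ has:

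- a stand-alone time $T_c>0$;
- a work vector $W_c\in\mathbb R_{\ge0}^d$ with $l(W_c)\le T_c$;
- a demand vector $V_c\in\mathbb R_{\ge0}^s$ with $l(V_c)\le\lambda$, where $\lambda<1$ is the granularity.

The site of a *rooted* clone is part of the input. The site of a *floating* clone is chosen by the scheduler.

An intermediate result must be read where it was written. The input therefore includes disjoint *tied pairs* of floating clones. Each pair has one clone in some task and one in that task's parent, and the two must receive the same site. A clone that must share the site of a rooted clone counts as rooted.

**Schedules.** A *timetable* gives each task $j$ a half-open interval $I_j\subseteq[0,\infty)$. The interval is at least as long as the stand-alone time of each clone of $j$, and it starts no earlier than the intervals of the children of $j$ end. Throughout $I_j$, a clone $c$ of $j$ uses $W_c/|I_j|$ of the TS resources and $V_c$ of the SS resources at its site.

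A *schedule* is a timetable together with a placement of the floating clones that respects the ties and never exceeds a capacity. Its *response time* is the time at which the last task ends. Level-based schedules are the special case in which any two intervals are equal or disjoint. The schedules we construct need not be level-based.

**Bushiness.** The *Strahler number* of a leaf is 1. If the largest Strahler number among the children of a task is $b$, the task has number $b+1$ when at least two children attain $b$, and number $b$ otherwise. The *bushiness* of a workload is its largest Strahler number.

Chains have bushiness 1. A tree of bushiness $b$ has at least $2^{b-1}$ leaves, and deleting subtrees never increases bushiness.

### 2.2 Problem Statement and Overview of Approach

Let $R_j\in\mathbb R_{\ge0}^D$ list the work of the rooted clones of task $j$, device by device. Task $j$ takes time at least
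$$p_j=\max\{\max_{c\in j}T_c,\ l(R_j)\}.$$
The three bulk parameters are
$$CP=\max_{\text{leaf-to-root paths }Q}\ \sum_{j\in Q}p_j,$$
$$WK=\max\Big\{l\Big(\sum_jR_j\Big),\ \frac1P\,l\Big(\sum_{c\text{ floating}}W_c\Big)\Big\},\qquad 
VOL=\frac1P\,l\Big(\sum_jp_j\sum_{c\in j}V_c\Big).$$
Each is a lower bound on $\mathrm{OPT}$, and we put $LB=\max\{CP,WK,VOL\}$. Without rooted clones, these are the parameters of [GI14]. Averaging the rooted work over all sites would trivially lose a factor of $P$, so we do not do so.

> **Given:** The system parameters and an integer $\sigma\ge1$.
>
> **Find:** The largest possible value of $\mathrm{OPT}/LB$ over workloads of bushiness at most $\sigma$.

The answer is expressed in terms of
$$K=\log(4D),\qquad \Gamma=\frac{K}{\log(2+K/\sigma)}.$$
Note that $1\le\Gamma\le K$.

Our scheduler first finds a timetable that spreads out the rooted work. It then adjusts that timetable, without creating new overlaps, so that the floating clones fit in aggregate. It chooses their sites last.

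### 2.3 Assumptions

**A.1 Ideal Time-Sharing.** As in [GI14], time-sharing has no overhead, usage is uniform over a clone's execution, and the degrees of parallelism are given. This is built into the definition of a schedule.

**A.2 Results Pass Between Tasks on Disk.** Pipelines linked by a memory-resident result have already been merged into one task, as in the TreeSched algorithm of [GI14]. Both $LB$ and $\mathrm{OPT}$ refer to the merged workload.

**A.3 Rooted Clones Reserve No Memory.** Every rooted clone has $V_c=0$. This models scans whose buffers are set aside in advance.

Some restriction of this kind is necessary. Let $b=\lfloor1/\lambda\rfloor$ and take $n$ independent unit-time tasks. Give every set of $b+1$ tasks a site where each of them demands $\lambda$. At most $b$ tasks can run together, although the volume at every site is at most 2. For fixed $\lambda$, the error is then $\Omega(P^{1/(b+1)})$.

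**A.4 Memory Headroom.** Every task satisfies $\sum_{c\in j}l(V_c)\le(1-\lambda)P/32$. For $s=1$, this is the schedulability condition of [GI14], strengthened by a constant factor. If a task may fill all the memory, the error can grow with the number of tasks [ABI09].

## 3 The Query Scheduling Algorithms

We describe a tool for adjusting timetables, then treat rooted clones, and finally add the floating ones.

### 3.1 Retiming

The following is a form of Graham's list scheduling bound [Gra66].

**Lemma 3.1.** Consider partially ordered tasks with durations $q_j>0$ and sizes $w_j\in[0,1]$. In polynomial time one can assign them intervals that respect the order, so that the running tasks always have total size at most 2. The resulting length is at most the duration of a longest chain plus $\sum_jq_jw_j$.

To *retime* a timetable, we apply Lemma 3.1 to the order in which $j$ precedes $j'$ whenever $I_j$ ends no later than $I_{j'}$ starts. This order contains the blocking constraints. Retiming has two further properties.

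- **(R1)** The old durations along any chain of the order sum to at most the old length.
- **(R2)** Tasks that run together after retiming also ran together before, at the latest of their old starting times.

Property (R2) holds because such tasks are pairwise incomparable, so their old intervals pairwise intersect. Thus retiming can enforce a new constraint while preserving the load bounds already obtained.

### 3.2 Scheduling Rooted Operators

Put $L=LB$. The *weight* of task $j$ is $l(R_j)$, and its *size* is $l(R_j)/p_j\le1$. A task is *light* if its subtree has total weight at most $L$, and *heavy* otherwise. The heavy tasks form a forest.

We partition the tasks into *strands*:

- Each maximal subtree of light tasks is a strand of level 0.
- Each maximal path of tasks with the same Strahler number $h$ in the heavy forest is a strand of level $h$.

When task $j$ runs for time $p_j$, its *load* on device $i$ is $R_j[i]/p_j$.

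> **Algorithm RootSched**
>
> **Input:** A workload of bushiness at most $\sigma$.
>
> **Output:** A timetable with durations $p_j$ and small loads.
>
> 1. Apply Lemma 3.1 to each light strand separately, starting at time 0. Run each heavy task as early as its children allow, but not before time $2L$.
> 2. Let $b=\min\{\sigma,\lfloor K\rfloor\}$ and $\Delta=L/b$. Delay each strand of level $h$ by an independent uniform amount in $[h\Delta,(h+1)\Delta)$.
> 3. Flag a task if, at the moment it starts, the other strands put load greater than $10\Gamma$ on some device. If the flagged tasks have total weight greater than $L$, discard the delays and return to Step 2.
> 4. Retime, keeping the sizes of flagged tasks and giving all other tasks size 0.

**Lemma 3.2.** On a workload of bushiness at most $\sigma$, RootSched runs in expected polynomial time. Its timetable has length at most $6\,LB$, and the rooted load on every device is at most $14\Gamma$ at all times.

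Random delays drawn from successive ranges are due to Kumar et al. [KMPS09]. Two additional steps make our bound independent of the number of tasks. Treating light subtrees as units leaves only $O(\log D)$ levels. Repairing overloads by retiming avoids a union bound over all starting times.

### 3.3 Adding Floating Operators

A tied pair needs one site that has room during two different intervals. We reduce this placement problem to a coloring problem.

**Lemma 3.3.** Let $A$ be a nonnegative square matrix with zero diagonal and row sums at most $\beta>0$. In polynomial time one can color its indices with $P$ colors so that, for every $x$, the entries $A_{xy}$ with $y$ colored like $x$ sum to at most $4\beta/P$.

This is an algorithmic variant of the majority coloring theorems of Girão et al. [GKP17] and Knox and Šámal [KŠ18]. Together with one more retiming, it gives the upper bound.

**Theorem 3.1.** Every workload of bushiness at most $\sigma$ that satisfies A.1–A.4 has a schedule with response time at most
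$$\Big(192\,d+924\,\frac{s\,\Gamma}{1-\lambda}\Big)\,LB .$$
Such a schedule can be found in expected polynomial time. If there are no rooted clones, the factor improves to $192d+66s/(1-\lambda)$.

## 4 Limits on the Accuracy of Cost Models

Our lower bounds use *unit workloads*. A unit workload is specified by a forest and by one set of tasks for each device, with every task in at least one set. For each set that contains it, a task has a rooted clone with stand-alone time 1, unit work on that device, and no other requirement. There are no floating clones, so our assumptions hold.

The bounds apply even if tasks may be interrupted or change speed. A *fluid execution* of a unit workload gives each task a piecewise constant rate in $[0,1]$ whose integral is 1. A task has rate zero until its children finish, and the rates in each device's set always sum to at most 1. Every schedule is a fluid execution, with rate $1/|I_j|$ on $I_j$.

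### 4.1 The Error of the Bulk Parameters

Fix integers $a,m\ge1$. Take $m$ complete binary trees with $a$ levels each, and replace every node by a chain of $m$ tasks. A *patch* of a tree is a nonempty connected set of at most $2a-1$ nodes, with one task selected from each of them.

The unit workload $U(a,m)$ has one device for every way of choosing a patch in each tree. The selected tasks form that device's set. Example 1.1 is $U(1,m)$.

**Lemma 4.1.** Let $k=am$. The workload $U(a,m)$ has bushiness $a$, uses at most $(6m)^{2k}$ devices, and has $LB\le2k$. Every fluid execution of it takes time at least $k^2/6$.

The idea is clearest for one tree, with time reversed so that execution spreads from the root. The explored part of the tree can always be cut into patches of about $a$ nodes, and each patch supports total rate at most 1. Once the explored part has $a$ nodes, it therefore needs time $\Omega(a)$ to double. It must double $\Omega(a)$ times. Since a patch is connected, it can be described with $O(a)$ bits, so $2^{O(a)}$ devices suffice.

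**Theorem 4.1.** For all $P$, $d$ and $\sigma$, there is a unit workload of bushiness at most $\sigma$ with $\mathrm{OPT}\ge(\Gamma/384)\,LB$. If $\sigma\ge K$, it can be taken to be a single tree.

For fixed $d$, $s$ and $\lambda$, Theorems 3.1 and 4.1 show that the worst-case ratio under A.1–A.4 is $\Theta(\Gamma)$.

### 4.2 The Error of Every Efficient Cost Model

We use two published results.

- **Gap 3-coloring [Pet94].** There is an $\varepsilon>0$ for which it is NP-hard to distinguish 3-colorable graphs from *$\varepsilon$-far* graphs. These are graphs in which every 3-coloring leaves at least an $\varepsilon$ fraction of the edges monochromatic.
- **Parallel repetition [Raz98].** For every $\delta>0$ there is a $\gamma\in(0,1)$ with the following property. If a two-prover one-round game with three possible answers per prover has value at most $1-\delta$, then its $r$-fold parallel repetition has value at most $\gamma^r$.

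Our reduction encodes a tuple of colors in the starting time of a chain, with one color per digit. Its devices test only differences between the positions of chains. A good choice of starting times therefore remains good as the chains advance.

**Lemma 4.2.** Given an $n$-vertex graph and an integer $k\ge2$, one can construct an integer $M$ and a unit workload of chains in time $(n2^k)^{O(\log k)}$, such that:

1. if the graph is 3-colorable, some schedule has response time at most $2M$;
2. if the graph is $\varepsilon$-far, every fluid execution takes time at least $kM/2$.

An algorithm *estimates $\mathrm{OPT}$ within $\alpha$* if it returns a value between $\mathrm{OPT}/\alpha$ and $\mathrm{OPT}$.

**Theorem 4.2.** Consider unit workloads of chains with $d=1$. Estimating $\mathrm{OPT}$ within any constant is NP-hard. Moreover, there is a constant $c>0$ such that no polynomial-time algorithm estimates $\mathrm{OPT}$ within $c\log P/\log\log P$ for all large $P$, unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{O(\log\log n)})$.

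## 5 Parallel Query Optimization

Suppose that an optimizer's candidate plans satisfy A.1–A.4 and have bushiness at most $\sigma$. It can select the plan with the smallest $LB$ and schedule only that plan. By Theorem 3.1, the result is within $O(d+s\Gamma/(1-\lambda))$ of the best schedule of the best candidate.

Combining the three parameters by a rule other than their maximum cannot improve the order of the estimation error. The workload $U(a,m)$ has $CP=k$, $WK=2k-m$ and $VOL=0$. Now take two independent tasks of stand-alone time $k$, with work $k$ and $k-m$ on one device. They have the same three parameters, and they finish by time $2k$. For chains, Theorem 4.2 conditionally rules out an asymptotic improvement from any further efficiently computable parameters.

The results also apply to the data transfers of multi-stage queries. In the model of Shafiee and Ghaderi [SG20], a *coflow* is a bipartite multigraph of packets on a $P\times P$ switch, and one matching is sent in each time slot. We consider forests in which a coflow starts only after its children finish. Here $LB$ is the larger of the maximum port load and the longest path, where the length of a coflow is its maximum degree.

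**Corollary 5.1.** For forests of coflows with bushiness at most $\sigma$, the worst-case ratio of the optimal makespan to $LB$ is $\Theta(\Gamma)$, with $D=2P$. A schedule of length at most $84\Gamma\cdot LB$ can be found in expected time polynomial in $P$ and the number of packets. The hardness results of Theorem 4.2 also hold for chains of coflows.

## 6 Related Work

The resource model and the three-parameter cost metric come from [GI14], which builds on [GGS96]. Its guarantees cover independent pipelines of floating operators, and it studies data placement by simulation. Perotin et al. [PSR21] schedule trees of moldable jobs under a more general speedup model. Their ratio is linear in the number of resources, which here would be $dP$.

Random delays go back to Leighton et al. [LMR94] and Shmoys et al. [SSW94]. The work closest to our upper bound is that of Kumar et al. [KMPS09], in which each job uses one machine. For directed trees of $n$ unit jobs, they come within $O(\log n)$ of the path and load bounds, and they exhibit a gap of $\Omega(\log n/\log\log n)$. We use their method of decomposing a tree into levels of chains. Our lower bound has tasks that use many devices, so it does not close the gap in their model.

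Ghaffari [Gha15] proves a gap of order $\log n/\log\log n$ for running distributed algorithms concurrently, which is analogous to the case $\sigma=1$ of Theorem 4.1. We know of no earlier counterpart to the logarithmic gap for trees or to the dependence on $\sigma$.

For one tree of $\mu$ coflows, Shafiee and Ghaderi [SG20] obtain the makespan ratio $O(\sqrt\mu\,\log(P\mu)/\log\log(P\mu))$. For several trees, they lose a further factor of $\log P/\log\log P$. They also prove NP-hardness. Corollary 5.1 gives $O(\log P)$ in both cases, in time polynomial in the number of packets, together with nearly matching conditional hardness.

Superconstant hardness is known for non-preemptive job shops [MS11], for rigid jobs with resource and precedence constraints [DS25], and for unit jobs on prescribed machines with general precedence constraints [GRT26]. Theorem 4.2 needs only chains, and it allows preemption and arbitrary time-sharing. Testing many provers for pairwise disagreement follows Feige [Fei98], and related ideas give hardness for routing with congestion [CGKT07]. The ingredient we add is an encoding of the answers that is invariant under the passage of time.

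## 7 Conclusions

Under A.1–A.4, with fixed site parameters and granularity, the three bulk parameters predict response time within a constant factor when all operators float. Rooted operators raise the worst-case error to $\Theta(\log P/\log\log P)$ for chains and to $\Theta(\log P)$ for bushy plans. The Strahler number determines the transition between the two.

It remains open whether some efficient cost model achieves error $o(\log P)$ on bushy plans. Our lower bounds use adversarial data placements, so restricted placement policies may admit better guarantees. We have not optimized the constants, including the one in A.4.

## A Proofs of Theoretical Results

**Proof of Lemma 3.1.** Whenever the running tasks have total size less than 1 and some task is ready, start it. The total size never exceeds 2. The times at which it is at least 1 have measure at most $\sum_jq_jw_j$.

Form a chain by starting from the last task to finish and repeatedly passing to the predecessor that finishes last. At every time before the end, some task of this chain is running or ready. If the total size is less than 1, that task is running. Such times therefore have measure at most the duration of the chain. ∎

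**Proof of Lemma 3.2.** Every device has rooted work at most $L$, so
$$\sum_jl(R_j)\le DL. \tag{1}$$
The leaves of the heavy forest have disjoint subtrees in the workload, each of weight greater than $L$. By (1), there are at most $D$ such leaves. Every level is therefore an integer at most $\min\{\sigma,1+\log D\}$, and hence at most $b$.

*The timetable after Step 2.* By Lemma 3.1, each light strand finishes by time $2L$ in Step 1 and puts load at most 2 on every device. The heavy tasks finish by time $3L$. A heavy strand is a chain, so its load is at most 1.

The parent of a task lies in the same strand or in a strand of higher level. It is thus delayed at least as much as the task, and the blocking constraints are preserved. All delays are less than $(b+1)\Delta\le2L$, so the length is at most $5L$.

*The probability of a flag.* Fix a task $j$ and a device $i$. Condition on the delay of the strand of $j$, which fixes the starting time $t$ of $j$. A task $j'$ of another strand runs at time $t$ with probability at most $p_{j'}/\Delta$.

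Let $X$ be half the load that the other strands put on $i$ at time $t$. It is a sum of independent variables in $[0,1]$, one for each strand, and
$$\mathbb E X\le\frac12\sum_{j'}\frac{R_{j'}[i]}{\Delta}\le\frac b2 .$$
Put $x=K/b$ and $u=5K/\log(2+x)$. Then $x\ge1$ and $u\le5\Gamma$. Using $\log z\le1.1\sqrt z$ and $x\ge(2+x)/3$, we get
$$\frac{eb}{2u}=\frac{e\log(2+x)}{10x}\le\frac{3.3\,e}{10\sqrt{2+x}}\le\frac1{\sqrt{2+x}} .$$
The Chernoff bound gives
$$\Pr[X\ge u]\le\Big(\frac{eb}{2u}\Big)^u\le2^{-5K/2}\le\frac1{16D^2}.$$
Summing over the devices, $j$ is flagged with probability at most $1/(16D)$. By (1), the expected flagged weight is at most $L/16$. Step 3 therefore succeeds with probability at least $15/16$.

For rational input, the delays can be drawn from a grid whose spacing divides $\Delta$ and every $p_j$. The same estimates hold, and polynomially many random bits suffice in expectation.

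*The timetable after Step 4.* By Lemma 3.1 and (R1), the length is at most $5L$ plus the flagged weight, and hence at most $6L$.

At any time, the running flagged tasks put load at most 2 on each device. By (R2), the running unflagged tasks were all running, before retiming, when one of them started. Call that task $j$. Since $j$ is unflagged, those outside its strand contribute at most $10\Gamma$, and those inside contribute at most 2. The total load is at most $10\Gamma+4\le14\Gamma$. ∎

**Proof of Lemma 3.3.** We use the eigenvector weighting of [GKP17, KŠ18], with damping to bound the running time. Let $A$ have order $N$, and put
$$\pi=\sum_{h\ge0}\Big(\frac{A^{\mathsf T}}{2\beta}\Big)^h\mathbf 1 .$$
Since $\|A^{\mathsf T}v\|_1\le\beta\|v\|_1$, the series converges and $\sum_x\pi_x\le2N$. The vector $\pi$ can be computed by solving $\pi=\mathbf 1+A^{\mathsf T}\pi/(2\beta)$. This equation also gives $\pi_x\ge1$ and $\sum_y\pi_yA_{yx}\le2\beta\pi_x$.

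Give the pair $\{x,y\}$ the cost $\pi_xA_{xy}+\pi_yA_{yx}$. The pairs containing $x$ have total cost at most $3\beta\pi_x$, and all pairs together cost at most $2N\beta$.

Start with any coloring. If the monochromatic pairs containing some $x$ cost more than $4\beta\pi_x/P$, move $x$ to a color in which they cost at most $3\beta\pi_x/P$. Such a color exists by averaging. Each move lowers the total monochromatic cost by at least $\beta/P$, so there are at most $2NP$ moves. When no move remains, dividing the bound for $x$ by $\pi_x$ proves the claim. ∎

**Proof of Theorem 3.1.** Begin with the timetable of Lemma 3.2, and put $G=14\Gamma$. If there are no rooted clones, instead run every task as early as possible and put $G=1$. In either case the durations are $p_j$, the length is at most $6L$, and the rooted loads are at most $G$.

*Fitting the floating clones in aggregate.* For each task define
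$$f_j=\sum_{c\in j\text{ floating}}l(W_c),\qquad v_j=\sum_{c\in j}\frac{l(V_c)}{1-\lambda},\qquad q_j=Gp_j+\frac{32f_j}{P}.$$
Assumption A.4 gives $v_j\le P/32$. Bounding a largest component by the sum of the components gives
$$\sum_jf_j\le dPL,\qquad \sum_jp_jv_j\le\frac{sPL}{1-\lambda}.$$
Give each floating clone $c$ of $j$ the *charge* $l(W_c)/q_j+l(V_c)/(1-\lambda)$. The total charge of task $j$ is $f_j/q_j+v_j\le P/16$.

Retime with durations $q_j$ and sizes $w_j=(16/P)(f_j/q_j+v_j)\le1$. By (R1), every chain has duration at most $6GL+32dL$. Moreover,
$$\sum_jq_jw_j\le\frac{16}{P}\sum_j(2f_j+Gp_jv_j)\le32dL+\frac{16GsL}{1-\lambda}.$$
The new length is thus at most $(64d+22Gs/(1-\lambda))L$. The running floating clones always have total charge at most $P/8$. By (R2) and $q_j\ge Gp_j$, the rooted clones use at most 1 unit of each device.

*Choosing the sites.* A *bundle* is a tied pair or an untied floating clone. For distinct bundles $x$ and $y$, define $A_{xy}$ by summing, over the clones $c\in x$, the charge of the clones of $y$ that are running when $c$ starts. A bundle has at most two clones, so the row sums are at most $P/4$. Apply Lemma 3.3, with sites as colors. Every monochromatic row sum is then at most 1.

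Fix a site and a time at which it runs some floating clone. Let $c$ be one of its running floating clones with the latest start. All the others were running when $c$ started. None belongs to the bundle of $c$, because a task never overlaps its parent. Their total charge is therefore at most 1.

By A.3, the use of each SS resource at the site is at most $l(V_c)+(1-\lambda)\le1$. The use of each device is at most 3: one unit from rooted clones, one from $c$, and one from the other floating clones. Multiplying all times by 3 yields a schedule of length at most $(192d+66Gs/(1-\lambda))L$. ∎

**Proof of Lemma 4.1.** Replacing nodes by chains does not change the bushiness, which is $a$. The critical path is $k$, and every device serves at most $m(2a-1)$ tasks. Hence $LB\le2k$.

A patch is determined by its top node and a preorder listing of its nodes. For each node, the listing records the selected task and which of the two children belong to the patch. A tree thus has at most $2^a(4m)^{2a}\le(6m)^{2a}$ patches, so there are at most $(6m)^{2k}$ devices.

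Take a fluid execution of length $T$ and reverse time, so that parents precede children. Let $mY_i(t)$ be the total progress of the tasks of tree $i$ by time $t$. Then $Y_i(0)=0$ and $Y_i(T)=2^a-1$. At most $Y_i(t)$ nodes of tree $i$ have finished by time $t$.

Call a node *explored* if it is the root or its parent has finished. The explored nodes of tree $i$ form a binary tree with at most $1+2Y_i$ nodes. They contain all running tasks of tree $i$, with at most one in each node.

From the explored tree, repeatedly remove a minimal subtree with at least $a$ nodes. By minimality, each removed subtree has at most $2a-1$ nodes. What finally remains is empty, or is connected and has fewer than $a$ nodes. This partitions the explored tree into at most $(a+1+2Y_i)/a$ connected pieces.

The total rate in tree $i$ is $mY_i'$. Choose the piece with the largest total rate. Make it a patch by selecting the running task in each node that has one, and any task in the other nodes. The selected tasks have total rate at least $kY_i'/(a+1+2Y_i)$. One device serves these patches in all $m$ trees, so at almost every time
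$$\sum_{i=1}^m\frac{kY_i'}{a+1+2Y_i}\le1 .$$
Integrating, and using $a+1\le2^{1+a/2}$, we obtain
$$T\ge\frac{km}{2}\ln\frac{2^{a+1}+a-1}{a+1}\ge\frac{km}{2}\cdot\frac{a\ln2}{2}\ge\frac{k^2}{6}.\qquad∎$$

**Proof of Theorem 4.1.** If $\Gamma<8$, a single task suffices. Otherwise put
$$\kappa=\lfloor\Gamma/8\rfloor,\qquad a=\min\{\sigma,\kappa\},\qquad m=\lfloor\kappa/a\rfloor,\qquad k=am.$$
Then $\Gamma/32\le k\le\Gamma/8$. Either $m=1$ or $m\le K/\sigma$, and in both cases $6m\le(2+K/\sigma)^3$. Since $K\ge\Gamma\ge8$, the number of devices of $U(a,m)$ is at most
$$(2+K/\sigma)^{6k}\le2^{3K/4}\le2^{K-2}=D.$$
Lemma 4.1 gives $\mathrm{OPT}/LB\ge k/12\ge\Gamma/384$. If $\sigma\ge K$, then $m=1$. ∎

**Proof of Lemma 4.2.** Let the graph be $(V,E)$. In the base game, the verifier chooses a uniform edge and sends each prover an independent uniform endpoint of it. Each prover returns one of three colors. They win if equal vertices receive equal colors and distinct vertices receive distinct colors.

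If an edge $\{v,w\}$ is monochromatic under the first prover's strategy, the provers lose on at least one of the question pairs $(v,w)$ and $(w,w)$. An $\varepsilon$-far graph therefore gives value at most $1-\varepsilon/4$.

Let $\gamma$ be the constant from parallel repetition for $\delta=\varepsilon/4$. Fix a multiple $B$ of 3 with $1-3/B\ge\sqrt\gamma$, and put
$$r=\Big\lceil\frac{6\log k}{\log(1/\gamma)}\Big\rceil,\qquad M=B^r .$$

*Construction.* For each $u\in V^r$, create a chain of tasks $(u,0),\dots,(u,M-1)$, to be executed in that order. A *cube* is a tuple $(e_1,\dots,e_r)\in E^r$. Its $2^r$ *corners* are the tuples $u$ with $u_i\in e_i$ for all $i$.

Write $\|\cdot\|$ for the distance to the nearest integer. Tasks $(u,x)$ and $(v,y)$ are *consistent* if, for every $i=1,\dots,r$,
$$\Big\|\frac{x-y}{B^i}\Big\|\le\frac1B\ \text{ when }u_i=v_i,\qquad 
\Big\|\frac{x-y}{B^i}\Big\|\ge\frac13-\frac1B\ \text{ when }u_i\ne v_i .$$
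Every task is consistent with itself.

Create a device for every set of $k$ pairwise inconsistent tasks whose chains are corners of a common cube. Also give each chain a private device. There are at most $n^r+n^{2r}(2B)^{rk}$ devices, and they can be listed within the stated time.

*Part 1.* Let $\chi:V\to\{0,1,2\}$ be a proper coloring, and put
$$z_u=\sum_{h=1}^r\chi(u_h)\,\frac{B^h}{3}.$$
This is an integer in $[0,M)$. Run task $(u,x)$ for one time unit, starting at $M+x-z_u$. All tasks finish by time $2M$.

In $z_u/B^i$, the terms with $h>i$ are integers. The terms with $h<i$ sum to at most $2/(3(B-1))\le1/B$. Hence, modulo 1, $z_u/B^i$ equals $\chi(u_i)/3$ plus an error in $[0,1/B]$.

If $(u,x)$ and $(v,y)$ run together, then $x-y=z_u-z_v$. So $(x-y)/B^i$ is within $1/B$ of $(\chi(u_i)-\chi(v_i))/3$, modulo 1. If $u$ and $v$ are corners of a common cube, then $u_i\ne v_i$ implies $\chi(u_i)\ne\chi(v_i)$. The two tasks are therefore consistent. It follows that no device ever serves two tasks at once, and the timetable is a schedule.

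*Part 2.* Fix any position $x_u$ for each chain $u$. Choose a uniform cube and two independent uniform corners $u,v$. These are distributed as the questions of the repeated game. Let $\eta$ be the probability that $(u,x_u)$ and $(v,x_v)$ are consistent. We claim that $\eta\le k^{-3}$.

Choose independent uniform $\theta_1,\dots,\theta_r\in[0,1)$, shared by the provers. On question $u$, a prover answers in coordinate $i$ with the third of the circle $\mathbb R/\mathbb Z$ that contains $x_u/B^i+\theta_i$. Two points at circular distance $\xi$ fall in the same third with probability $\max\{0,1-3\xi\}$.

For consistent tasks, each coordinate is thus won with probability at least $1-3/B$, independently of the others. The provers win with probability at least $\eta(1-3/B)^r\ge\eta\gamma^{r/2}$. Parallel repetition bounds this by $\gamma^r$, so $\eta\le\gamma^{r/2}\le k^{-3}$.

Now consider one moment of a fluid execution. Let $x_u$ be the position of the running task of chain $u$, and let $\rho_u$ be its rate. For an idle chain, take $x_u=\rho_u=0$. Choose a uniform cube and $k$ independent uniform corners.

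By the claim and a union bound, their tasks are pairwise inconsistent with probability at least $1-1/k$. In that event the tasks are distinct and share a device, so their rates sum to at most 1. Otherwise the sum is at most $k$. Thus
$$k\cdot\mathbb E_u[\rho_u]\le2,$$
where $u$ is a uniform corner of a uniform cube. This distribution does not depend on time, and every $\rho_u$ has integral $M$. An execution of length $T$ therefore satisfies $kM\le2T$. ∎

**Proof of Theorem 4.2.** An estimate within a factor smaller than $k/4$ distinguishes the two cases of Lemma 4.2. For constant $k$ the reduction is polynomial, which proves the first statement.

For the second, take $k=\lceil\log n\rceil$. The construction time and the number of devices are then $2^{O(k\log k)}=n^{O(\log\log n)}$. Add idle sites so that $P=2^{\lceil Ck\log k\rceil}$ for a sufficiently large constant $C$. Now $\log P/\log\log P=O(k)$, so a sufficiently small $c$ gives $c\log P/\log\log P<k/4$. ∎

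**Proof of Corollary 5.1.** For the upper bound, use König's edge-coloring theorem to split each coflow into as many matchings as its maximum degree. Replace the coflow by a chain of these matchings, viewed as unit tasks on the $2P$ ports. This preserves $LB$ and the bushiness.

Apply Lemma 3.2, and assign each task to the unique integer in its interval. A parent receives a larger integer than each of its children. The packets assigned to one integer form a bipartite multigraph of maximum degree at most $14\Gamma$. By König's theorem, they can be sent in at most $14\Gamma$ slots. At most $6\,LB$ integers are used, so the makespan is at most $84\Gamma\cdot LB$.

For the lower bounds, take a unit workload with $n$ tasks and at most $P$ devices. Replace each task by a chain of $N=n^2$ identical coflows. Each of them sends one packet from input $i$ to output $i$ for every device $i$ of the task. This preserves the bushiness and multiplies $LB$ by $N$. The schedule in Part 1 of Lemma 4.2 becomes a coflow schedule that is $N$ times as long.

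Conversely, take a coflow schedule of length $T$, and cut it into at most $n$ phases at the completion times of the original tasks. Suppose that a phase has length $\tau$ and completes $c_j$ coflows of task $j$. If $c_j>0$, the children of $j$ finished by the start of the phase. All but at most one of those $c_j$ coflows were sent entirely within the phase. Hence $\sum_jc_j\le\tau+n$ over the tasks of any device.

Replace the phase by one of length $(\tau+n)/N$ in which task $j$ has rate $c_j/(\tau+n)$. The result is a fluid execution of length at most $(T+n^2)/N=T/N+1$. The lower bounds of Lemmas 4.1 and 4.2 therefore transfer, after scaling, with an additive loss of 1. The proofs of Theorems 4.1 and 4.2 now apply with different constants. ∎
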